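# The golden ratio governs the signature level needed by path-dependent neural jump ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-dependent neural jump ODE of Krach, Nübel and Teichmann summarises past observations by a truncated signature, and its convergence proof sends the truncation level to infinity. This paper determines how low the level can be kept. With at most $K$ observations, the smallest level at which the non-recurrent model is optimal for every process is
$$\log_\varphi K+\log_\varphi\log K+O(1),\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
This is asymptotically 44% more than a count of parameters suggests. We assume that the observation times have a density and that the direction of each new segment has no atoms. The second condition is automatic when observation counters are included. The lower bound comes from paths that zigzag between two parallel lines, whose signature coordinates are counted by Fibonacci numbers. The upper bound shows that no process is worse. For complete observations at Poisson times, with counters, the worst-case forecasting error caused by truncation at level $m$ is $\exp(-\Theta(2^m))$.

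## 1 Introduction

A model that forecasts online has to keep its past in a summary of fixed size. In the path-dependent neural jump ODE (PD-NJ-ODE) of Krach, Nübel and Teichmann [KNT], this summary is the signature of the interpolated observations, truncated at a level $m$. They prove that the model converges to the conditional expectation for a large class of processes when $m$ grows with the networks. Their proof gives no bound on $m$. Since the number of inputs is exponential in $m$, one would like to know how small it can be.

A first guess comes from counting parameters. A scalar time series with $K$ observations is a planar polygon with $2K$ parameters, and the planar signature of level $m$ has about $2^{m+1}/m$ independent coordinates. This suggests $m\approx\log_2K$. However, the count presumes a polygon in general position, while the framework allows processes whose values lie on a lattice or on a few curves. For such processes it is not clear that any logarithmic level suffices. On a regular time grid, no logarithmic level determines all paths (Remark 7.3).

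We show that random observation times restore a logarithmic level, but that the base is the golden ratio. The extremal example is a signal seen alternately at two heights, like a price bouncing between bid and ask. Its signature has only about $\varphi^{m+2}/m$ independent coordinates. Conversely, whenever the signature of a sampled process loses information, the Lie algebra of this example appears in a degeneration of its tangent space. The two bounds therefore agree up to a bounded number of levels.

### 1.1 Related work

Neural jump ODEs were introduced in [HKT] and extended in [KNT] and [HKST]. These convergence results do not quantify the signature level. In [KLT] the signature is replaced by recurrence, which allows merely measurable forecast functions. Our final approximation step also uses only measurability.

The full signature determines a path up to tree-like equivalence [Ch, HL]. For truncated signatures, the closest work is [AFS, Section 6], which studies the dimension and conjectured identifiability of the varieties of piecewise linear paths. Recovery from level three, for at most as many segments as dimensions, is treated in [PSS]. Recovery degrees of splines are computed in [ALS], and the linear relations for a fixed number of segments are found in [LP]. These recovery results concern paths in general position, whereas sampled processes can lie entirely in the exceptional set. That log-signatures may be highly redundant under a given law is pointed out in [FPL]. I know of no earlier determination of the worst case.

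Two known ideas enter Section 3. The elements $A_k$ and $I_k$ are related as the noncommutative power sums and complete functions of [GKLLRT]. The relations in Lemma 3.2 are, in degree two, those of Klyachko's algebra [Kl], and their reduction to squarefree monomials follows the particle argument used for that algebra in [NT].

### 1.2 Outline of the work

Section 2 gives the setting and the main result. Section 3 counts the signature coordinates of zigzags, and Section 4 turns this count into a lower bound. Section 5 proves the matching upper bound. Section 6 treats counters and Poisson times, and Section 7 gives examples.

## 2 Problem setting

### 2.1 Recall: process, observations and objective function

We follow [KNT]. The process $X$ is càdlàg on $[0,T]$ with values in $\mathbb R^{d_X}$. It is observed completely at $t_0=0$, and then at times $t_1<\dots<t_n$ through nonzero masks $M_k\in\{0,1\}^{d_X}$. The number $n$, the times and the masks are random and independent of $X$. The optimal forecast $\hat X_t$ is the conditional expectation of $X_t$ given the observations up to $t$. The objective function and the pseudometrics are
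$$\Psi(Y)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big(|M_i\odot(X_{t_i}-Y_{t_i})|+|M_i\odot(Y_{t_i}-Y_{t_i-})|\big)^2\Big],$$
$$d_k(\hat X,Y)=\mathbb E\big[\,|\hat X_{t_k-}-Y_{t_k-}|\ \big|\ n\ge k\big].$$

By the *standing assumptions* we mean Assumptions 1–6 of [KNT]. The main one is that $\hat X_t=F(t,\tau(t),\tilde X^{\le\tau(t)})$, where $\tau(t)$ is the last observation time and $\tilde X$ is the interpolated observation path. Here $F$ and $\partial_tF$ are continuous and are bounded along the process by a square-integrable power of $1+\sup_s|X_s|$, up to a constant. The others say that $\mathbb E n<\infty$, that no jump is observed, and that the masks are independent of the times and of $n$ and show each coordinate with positive probability. Under these assumptions, the proof of [KNT, Theorem 4.1] gives constants $c_k>0$ such that, for càdlàg $Y$ adapted to the observations,
$$\Psi(Y)-\Psi(\hat X)\ge c_k\,d_k(\hat X,Y)^2.\tag{1}$$

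### 2.2 The observation polygon and predictors of level $m$

Let $x_k$ contain the latest observed value of each coordinate at time $t_k$. With time added as a coordinate, as in [KNT, Appendix D.1], the interpolated path is the polygon with vertices
$$P_k=(t_k,\ x_k-X_0).$$
A footnote in [KNT, Section 2.3] prescribes further coordinates when values can repeat. We call these *counters*; with them, $P_k=(t_k,\,x_k-X_0,\,M_1+\dots+M_k)$.

Write $\pi_m$ for the signature truncated at level $m$. Apart from $t$ and the latent state, the networks receive
$$\mathcal I^m_t=\big(\tau(t),\ \pi_m(P_0,\dots,P_{n_t}),\ X_0,\ \tilde X^\star_t,\ n_t,\ \delta_t\big).$$
The last three entries are the running maximum of $|\tilde X|$, the number of observations so far, and the smallest gap between them. A *predictor of level $m$* is a process $Y_t=G(t,\mathcal I_t^m)$ with $G$ Borel.

A PD-NJ-ODE is *non-recurrent* if its jump network does not read the latent state. It is then a predictor of level $m$. The models constructed in the proof of [KNT, Theorem 4.1] are non-recurrent.

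### 2.3 Assumption and main result

**Assumption R.**

1. Given $n$ and the masks, $(t_1,\dots,t_n)$ has a Lebesgue density.
2. Given $X$, $n$, the masks and $t_1,\dots,t_{k-1}$, the velocity $(P_k-P_{k-1})/(t_k-t_{k-1})$ has no atoms, for each $k\le n$.

With counters, R2 follows from R1, because one coordinate of the velocity is $1/(t_k-t_{k-1})$. Assumption R then places no restriction on $X$.

Fix $d_X$ and consider all processes and observation frameworks with $n\le K$, with or without counters, that satisfy the standing assumptions and Assumption R. Let $m^*(K)$ be the smallest $m$ such that, for each of them, the infimum of $\Psi$ over non-recurrent PD-NJ-ODEs of level $m$ and arbitrary size equals $\Psi(\hat X)$.

**Theorem 2.1.** *We have $m^*(K)=\log_\varphi K+\log_\varphi\log K+O(1)$, uniformly in $d_X$.*

*Proof.* Theorem 3.1 below provides integers $z_m\sim\varphi^{m+2}/m$. By Theorem 4.1 and (1), level $m$ fails if $K\ge z_m+3$; for $d_X>1$, pad the example with zero coordinates. By Theorem 5.1, level $m+22$ succeeds if $K\le z_m/2$. ∎

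### 2.4 Notation for planar signatures

Let $V=\mathbb C^2$ have basis $a$ (time) and $b$ (space). Put $c=[a,b]$, so that $[v,w]=(v\wedge w)\,c$. We compute in the tensor algebra of $V$ truncated at level $m$. The Lie algebra generated by $V$ is $\mathfrak g_m$, of dimension $\lambda_m\sim2^{m+1}/m$. A polygon with increments $v_1,\dots,v_k$ has signature $g_k=e^{v_1}\cdots e^{v_k}$.

With $\psi(x)=\sum_{j\ge0}x^j/(j+2)!=\int_0^1(1-\theta)e^{\theta x}d\theta$, we have
$$R_v(w):=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}e^{v+\varepsilon w}e^{-v}=\sum_{j\ge0}\frac{\operatorname{ad}_v^jw}{(j+1)!}=w+(v\wedge w)\,\psi(\operatorname{ad}_v)c.\tag{2}$$

## 3 Signatures of zigzag paths

Put $y_s=e^{b+sa}$ and expand $R_{b+sa}(a)=\sum_{k\ge1}A_ks^{k-1}$. Each word in $A_k$ contains the letter $a$ exactly $k$ times. Let $\mathfrak z_m\subseteq\mathfrak g_m$ be the Lie algebra generated by the $A_k$, and let $z_m$ be its dimension, with $z_0=0$.

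The curve $s\mapsto y_sy_0^{-1}$ starts at $1$ and has logarithmic derivative in $\mathfrak z_m$, so it stays in the group $\exp\mathfrak z_m$. A *zigzag* is a polygon with increments $s_1a+b,\ s_2a-b,\ s_3a+b,\dots$. Its signature satisfies
$$y_{s_1}\,y_{-s_2}^{-1}\,y_{s_3}\cdots\ \in\ \exp(\mathfrak z_m)\ \cup\ \exp(\mathfrak z_m)\,y_0.\tag{3}$$

**Theorem 3.1.** *We have*
$$\prod_{l\ge1}(1-x^l)^{-(z_l-z_{l-1})}=\frac{1-x^2}{1-x-x^2}=1+x+x^2+2x^3+3x^4+5x^5+\cdots.$$
*In particular, $z_m\sim\varphi^{m+2}/m$.*

The first values are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $z_m$ | 1 | 1 | 2 | 3 | 5 | 7 | 11 | 16 | 24 | 35 |
| $\lambda_m$ | 2 | 3 | 5 | 8 | 14 | 23 | 41 | 71 | 127 | 226 |

The theorem rests on a statement about moments. For $J\subseteq\{1,\dots,k-1\}$, let $\Delta_J=\{\theta\in[0,1]^k:\theta_i\le\theta_{i+1}\text{ for }i\in J\}$.

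**Lemma 3.2.** *The matrix $\big(\int_{\Delta_J}\theta^\alpha d\theta\big)$, with rows $J$ and columns $|\alpha|\le j$, has rank $\sum_{i\le j}\binom{k-1}{i}$.*

*Proof.* Let $\mathcal N$ be the space of polynomials with integral zero over every $\Delta_J$. Let $\mathcal N_j$ consist of the degree-$j$ parts of its elements of degree at most $j$, and let $h_j$ be the codimension of $\mathcal N_j$ among forms of degree $j$. The rank in question is $h_0+\dots+h_j$.

Every pattern of ascents and descents occurs on a set of positive measure, so the indicators of the $\Delta_J$ are linearly independent. Polynomials are dense in $L^2$, hence $\sum_jh_j=2^{k-1}$. It therefore suffices to prove $h_j\le\binom{k-1}{j}$.

*Relations.* Let $1\le i\le k$, and let $P$ be a form which, if $i<k$, vanishes on $\{\theta_i=\theta_{i+1}\}$. The vector field $P\sum_{l\le i}\theta_l(\theta_l-1)\partial_l$ is tangent to all hyperplanes $\theta_l=0$, $\theta_l=1$ and $\theta_l=\theta_{l+1}$. Its divergence thus lies in $\mathcal N$, and
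$$\sum_{l\le i}\partial_l(\theta_l^2P)\in\mathcal N_{\deg P+1}.\tag{4}$$

*Change of basis.* Identify $\prod_l(\alpha_l+1)!\,\theta^\alpha$ linearly with a monomial $x^\alpha$. Then $P\mapsto\partial_l(\theta_l^2P)$ becomes multiplication by $x_l$. So the expression in (4) is $\sigma_iP$, where $\sigma_i=x_1+\dots+x_i$ and $\sigma_0=0$.

For $i<k$, let $\Pi_i$ substitute $(U(x_i+x_{i+1}),(1-U)(x_i+x_{i+1}))$ for $(x_i,x_{i+1})$ and average over $U\sim\mathrm{Beta}(2,2)$. This operator is idempotent, and
$$\Pi_i(x_i^px_{i+1}^q)=\frac{6\,(p+1)!\,(q+1)!}{(p+q+3)!}\,(x_i+x_{i+1})^{p+q}.$$
Restriction to $\theta_i=\theta_{i+1}=\theta$ sends the same monomial to $(p+1)!(q+1)!\,\theta^{p+q}$. The two maps have the same kernel. Hence, for every form $Q$ of degree $j-1$, the space $\mathcal N_j$ contains
$$\sigma_kQ\qquad\text{and}\qquad\sigma_i(Q-\Pi_iQ)\quad(i<k).$$
In the variables $\sigma_1,\dots,\sigma_k$, the operator $\Pi_i$ replaces $\sigma_i$ by $(1-U)\sigma_{i-1}+U\sigma_{i+1}$, fixes the other variables, and averages.

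*Reduction.* Suppose that a nonzero linear functional $\Lambda$ on forms of degree $j$ kills $\mathcal N_j$ and all squarefree monomials in $\sigma_1,\dots,\sigma_{k-1}$. Among the monomials $\sigma^\nu$ that maximise $|\Lambda|$, choose one that maximises $\sum_ll\nu_l$. It does not involve $\sigma_k$, and $\nu_i\ge2$ for some $i<k$. Taking $Q=\sigma^\nu/\sigma_i$ gives
$$\Lambda(\sigma^\nu)=\sum_{q=0}^{\nu_i-1}p_q\,\Lambda\big(\sigma^\nu\sigma_i^{1-\nu_i}\sigma_{i-1}^{\nu_i-1-q}\sigma_{i+1}^{q}\big),\qquad p_q>0,\quad\sum_qp_q=1.$$
Every value of $\Lambda$ on the right must have maximal modulus. The monomial with $q=\nu_i-1$ has a larger value of $\sum_ll\nu_l$, a contradiction. So the $\binom{k-1}{j}$ squarefree monomials span the quotient by $\mathcal N_j$. ∎

*Proof of Theorem 3.1.* Put $a_j=\operatorname{ad}_b^ja$ and $a(\theta)=\sum_j\theta^ja_j/j!$. Dyson's expansion gives $y_sy_0^{-1}=\sum_{k\ge0}I_ks^k$, where
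$$I_k=\int_{0<\theta_1<\dots<\theta_k<1}a(\theta_1)\cdots a(\theta_k)\,d\theta.$$
Since $kI_k=\sum_{j=1}^kA_jI_{k-j}$, the $I_k$ and the $A_k$ generate the same unital associative algebra $\mathcal U_m$. Its part of degree $k\ge1$ in $a$ is spanned by the products $I_{k_1}\cdots I_{k_r}$ with $\sum k_i=k$. These products are the elements
$$\sum_{|\alpha|\le m-k}\frac1{\alpha!}\Big(\int_{\Delta_J}\theta^\alpha d\theta\Big)\,a_{\alpha_1}\cdots a_{\alpha_k}.$$
The products $a_{\alpha_1}\cdots a_{\alpha_k}$ are linearly independent, since they have the distinct leading words $b^{\alpha_1}a\cdots b^{\alpha_k}a$. By Lemma 3.2,
$$1+\sum_{m\ge1}(\dim\mathcal U_m-\dim\mathcal U_{m-1})x^m=1+\sum_{k\ge1}x^k(1+x)^{k-1}=\frac{1-x^2}{1-x-x^2}.$$

Choose a basis of $\mathfrak z_m$ whose lowest-level components are linearly independent. Exactly $\zeta_l=z_l-z_{l-1}$ of its elements start at level $l$. The ordered monomials in this basis span $\mathcal U_m$. Those whose starting levels add up to more than $m$ vanish. The others have linearly independent lowest components, by the Poincaré–Birkhoff–Witt theorem for the free Lie algebra. This proves the product formula.

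Taking logarithms gives $\sum_{e\mid l}e\zeta_e=\varphi^l+O(1)$. Hence $\zeta_l\sim\varphi^l/l$, and summation gives $z_m\sim\varphi^{m+2}/m$. ∎

## 4 Lower bound for the truncation level

**Theorem 4.1.** *Let $m\ge1$, $\varepsilon>0$ and $K=z_m+3$. There are a process with two equally likely smooth paths in $[0,7]$ and observation times with $n=K$, satisfying the standing assumptions and Assumption R without counters, such that every càdlàg predictor $Y$ of level $m$ has*
$$d_K(\hat X,Y)\ge\tfrac12-\varepsilon.$$

We first show that a map of deficient rank hides one bit almost completely. Put $r_j(u)=(-1)^{\lfloor ju\rfloor}$.

**Lemma 4.2.** *Let $S$ be a polynomial map on $\mathbb R^q$ whose Jacobian has rank less than $q$ everywhere, and let $U$ have a density on $\mathbb R^q$. Then there is an index $k$ such that $\mathbb E\big|\mathbb E[r_j(U_k)\mid S(U)]\big|\to0$ as $j\to\infty$.*

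*Proof.* Let $N<q$ be the maximal rank. Minors are polynomials, so for some $k$, outside a closed null set, $S$ has rank $N$ and $(S,u_k)$ has rank $N+1$. Near each such point there are coordinates $(\xi_1,\dots,\xi_N,u_k,\dots)$ in which $S$ depends only on $\xi$. Partition almost all of $\mathbb R^q$ into countably many Borel pieces, each inside one such chart.

Given the piece and $\xi$, the variable $U_k$ has a density. The conditional mean of $r_j(U_k)$ then tends to zero by the Riemann–Lebesgue lemma. Dominated convergence and Jensen's inequality finish the proof. ∎

*Proof of Theorem 4.1.* After rescaling time, we may take $T=3K$. Let $t_i=3i-2+U_i$, with independent uniform $U_i\in[0,1]$, and call $[3i-2,3i-1]$ the $i$-th cell. The first gap $t_1$ is the smallest one.

Let $S(U_1,\dots,U_{K-1})$ consist of $U_1$ and the level-$m$ signature of the zigzag with vertices $(t_i,\,i\bmod2)$, $0\le i<K$. By (3), its rank is at most $z_m+1<K-1$. Lemma 4.2 gives $k<K$ and $j$ such that
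$$\sup_{|G|\le1}\mathbb E[r_j(U_k)\,G(S)]<\varepsilon.\tag{5}$$
Now condition $U_k$ to avoid small open neighbourhoods of the jumps of $r_j$. If they are small enough, (5) still holds.

*The process.* Let $B=\pm1$ be a fair sign, independent of the times, and let $X_0=0$. On cell $i<K$ put $X=i\bmod2$, except that in cell $k$ we add $3$ at the times $3k-2+u$ with $r_j(u)\ne B$. On the last cell put $X=6+B$. Interpolate smoothly between the cells and inside the removed neighbourhoods.

*The assumptions.* Each observed increment takes finitely many values, all nonzero, so Assumption R holds. The observations before $t_k$ say nothing about $B$, and the one at $t_k$ reveals it. Thus $\hat X$ is the mixture of the two smooth paths with weights $(1\pm\beta)/2$, where $\beta\in\{-1,0,1\}$ is the conditional mean of $B$.

The pair $(\tau,\tilde X^{\le\tau})$ determines $\beta$. Indeed, if $\tau\ge t_k$, it shows either the last value $6+B$, or the point $(t_k,X_{t_k})$ as an endpoint or a local extremum. So the three values of $\beta$ are taken on disjoint compact sets of such pairs, and $\beta$ extends to a continuous function with values in $[-1,1]$. This gives a bounded continuous $F$ with bounded continuous $\partial_tF$. The other standing assumptions are immediate.

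*The error.* The event $\{B=r_j(U_k)\}$ has probability $\frac12$ and is independent of the times. On it, the first $K-1$ observations form the zigzag. So $\mathcal I^m_{t_{K-1}}$ is a function of $S$, and $Y_{t_K-}=6+G(S,U_K)$ for some Borel $G$. On the same event, $\hat X_{t_K-}=6+r_j(U_k)$. Clipping $G$ to $[-1,1]$ only reduces the error, and $U_K$ is independent of the other times. Hence (5) gives
$$d_K(\hat X,Y)\ge\tfrac12\,\mathbb E\big[1-r_j(U_k)G(S,U_K)\big]\ge\tfrac12(1-\varepsilon).\qquad∎$$

## 5 Recovery guarantees

**Theorem 5.1.** *Let $m\ge2$. In each dimension there is a Borel map, independent of the process and of the observation framework, with the following property. Under Assumption R, it almost surely recovers $(P_0,\dots,P_k)$ from $\pi_{m+22}(P_0,\dots,P_k)$ for all $k\le\min(n,z_m/2)$.*

*If also the standing assumptions hold and $n\le z_m/2$, then the infimum of $\Psi$ over non-recurrent PD-NJ-ODEs of level $m+22$ is $\Psi(\hat X)$.*

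The proof has three steps. We exclude infinitesimal deformations of a polygon at level $m$. We then use 22 further levels to exclude distant competitors. Finally, we check that sampled polygons meet the algebraic hypothesis of these two steps.

The *locus* of $x\in\mathbb C^q$ over a subfield $\mathbb F\subseteq\mathbb C$ is the smallest variety defined over $\mathbb F$ that contains $x$.

**Definition 5.2.** A chain $v_1,\dots,v_n\in V$ is *free* if there is a countable algebraically closed field $\Bbbk\subset\mathbb C$ such that the following hold for each $k$, where $\mathbb F_k$ is the algebraic closure of $\Bbbk(v_1,\dots,v_{k-1})$.

- (F1) The slope of $v_k$ is transcendental over $\mathbb F_k$.
- (F2) The locus of $v_k$ over $\mathbb F_k$ has a point at infinity defined over $\Bbbk$.

### 5.1 Local recovery

We express variations by derivations $D$ of the field $\mathbb C$, acting on coordinates. We use two standard facts [La, Chapter VIII]. If $x$ is transcendental over $\mathbb F$, some derivation kills $\mathbb F$ and has $Dx=1$. For $x\in\mathbb C^q$, the vectors $Dx$ form a subspace defined over $\mathbb Q(x)$, whose dimension is the transcendence degree of $\mathbb Q(x)$.

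For $g\in\exp\mathfrak g_m$, put $\omega(D)=g^{-1}Dg$. Let $\mathcal T(g)\subseteq\mathfrak g_m$ be the space of all $\omega(D)$. It is the tangent space to the locus of $g$ over $\mathbb Q$, translated to the identity. The product rule gives
$$\omega([D,D'])=D\omega(D')-D'\omega(D)+[\omega(D),\omega(D')].\tag{6}$$
For the signatures $g_{k-1}=g_ke^{-v_k}$ of a chain, it gives
$$\omega_{k-1}(D)=e^{\operatorname{ad}_{v_k}}\omega_k(D)-R_{v_k}(Dv_k).\tag{7}$$

The next lemma is the reason why zigzags are extremal.

**Lemma 5.3.** *Let the slope of $v$ be transcendental over $\mathbb Q(g)$. If $R_v(w)\in\mathcal T(g)$ for some $w\ne0$, then $\dim\mathcal T(g)\ge z_m$.*

*Proof.* Write $v=\beta b'$ with $b'=b+\sigma a$. Choose a derivation $\partial$ with $\partial g=0$ and $\partial\sigma=1$. By (6), $\mathcal T=\mathcal T(g)$ is stable under $\partial$.

If $w$ is parallel to $v$, then $b'\in\mathcal T$ and $a=\partial b'\in\mathcal T$. By (6), the elements of $\mathcal T$ with rational coordinates are closed under brackets, so $\mathcal T=\mathfrak g_m$. Otherwise, scale $w$ so that $w=a+\gamma b'$.

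Grade $\mathfrak g_m$ by the number of letters $a$ in the basis $(a,b')$. Let $\mathfrak a_k$ consist of the degree-$k$ parts of the elements of $\mathcal T$ of degree at most $k$. Then $\sum_k\dim\mathfrak a_k=\dim\mathcal T$.

Every element of $\mathcal T$ equals $\omega(D)$ for some $D$ with $D\sigma=0$, since we may subtract $(D\sigma)\partial$ from $D$. Such a $D$ does not raise degrees. If $\omega(D)$ and $\omega(D')$ have degrees at most $k\ge1$ and $l\ge1$, only the last term of (6) contributes in degree $k+l$. Hence $\bigoplus_{k\ge1}\mathfrak a_k$ is a Lie algebra.

The element $R_v(w)=\gamma b'+R_{\beta b'}(a)$ has degree one. In the basis $(a,b')$, the operator $\partial$ is the sum of its action on coefficients and the algebra derivation $b'\mapsto a$, $a\mapsto0$. Thus $\partial^{k-1}R_v(w)\in\mathcal T$ has degree at most $k$, and its degree-$k$ part is
$$\frac{d^{k-1}}{ds^{k-1}}\Big|_{s=0}R_{\beta(b'+sa)}(a).$$
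This is a nonzero scalar times the image of $A_k$ under the automorphism $a\mapsto a$, $b\mapsto\beta b'$. So $\bigoplus_{k\ge1}\mathfrak a_k$ contains a copy of $\mathfrak z_m$. ∎

Call a chain *$m$-rigid* if, for each $k$, every derivation that kills $g_k$ up to level $m$ kills $v_1,\dots,v_k$.

**Corollary 5.4.** *A free chain of length at most $z_m/2$ is $m$-rigid.*

*Proof.* If $Dg_k=0$, then $R_{v_k}(Dv_k)\in\mathcal T(g_{k-1})$ by (7). This space has dimension at most $2(k-1)<z_m$, so $Dv_k=0$ by Lemma 5.3. Then $Dg_{k-1}=0$, and we proceed by induction. ∎

### 5.2 Global recovery

**Proposition 5.5.** *Let $m\ge2$. Two free $m$-rigid chains with the same signature of level $m+22$ are equal.*

The idea is to send a segment to infinity. Rigidity bounds the high levels of a tangent vector by its low levels. A tangent vector supplied by a competitor instead grows fastest at high levels. The following lemma isolates the one exception.

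We use non-Archimedean absolute values that are trivial on $\mathbb Q$. Vectors and polynomials carry the maximum norm of their coefficients.

**Lemma 5.6.** *Let $|v|>1$ and $r=v+z\ne0$. For scalars $\alpha,\beta$, put*
$$\eta=e^{\operatorname{ad}_v}\psi(\operatorname{ad}_z)c+\int_0^1(\alpha+\beta\theta)\,e^{\theta\operatorname{ad}_v}c\,d\theta,\tag{8}$$
*and let $\eta_j$ be its component of level $j+2$. Let $J\ge4$, and suppose that $N=\max_{j\le J}|\eta_j|$ is attained at some $j\le J-4$. Then $|r|\le1$ and $|r\wedge v|<1$. Moreover, for some scalar $\kappa\neq0$, the difference $\eta/\kappa-\psi(\operatorname{ad}_r)c$ has norm less than one up to level $J$.*

*Proof.* The derived algebra of the free metabelian Lie algebra on $V$ is a free $\operatorname{Sym}(V)$-module on $c$. So there is a linear map, defined over $\mathbb Q$, that sends $\operatorname{ad}_{u_1}\cdots\operatorname{ad}_{u_j}c$ to the polynomial $u_1\cdots u_j$. It sends $(j+2)!\,\eta_j$ to
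$$q_j=h_j(v,r)+p(j)v^j,\qquad p(j)=\alpha(j+2)+\beta(j+1),$$
where
$$h_j(v,r)=\frac{r^{j+2}-v^{j+2}-(j+2)v^{j+1}(r-v)}{(r-v)^2}=\sum_{i=0}^j(j-i+1)v^{j-i}r^i.$$
We have $|q_j|\le N$ for $j\le J$, and $q_J-2vq_{J-1}+v^2q_{J-2}=r^J$. Therefore
$$0<|r|^J\le|v|^2N.\tag{9}$$
For an affine function $p$, its coefficient norm $|p|$ equals $\max(|p(j)|,|p(j+1)|)$ for every integer $j$. We use this three times.

*Step 1: $|r|<|v|$.* Suppose that $|r|\ge|v|$. The first term of (8) contributes at most $|r|^j$ to $\eta_j$, and $|r|^{J-2}\le N$ by (9). The bounds on $q_{J-3}$ and $q_{J-2}$ then give $|p||v|^{J-3}\le N$. For $j\le J-4$, both terms of (8) are thus smaller than $N$, a contradiction.

*Step 2: comparison with the collinear case.* Write $v=\rho e$ with $|e|=1$. Choose $e'$ with $|e'|=1$ and $e\wedge e'=1$; this change of basis preserves norms. Write $r=xe+ye'$, so that $|x|,|y|<|\rho|$.

Let $\eta^0$ be (8) with $xe$ in place of $r$. Then $|\eta_j-\eta_j^0|\le|y||\rho|^{j-1}$, and
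$$\eta^0_j=\frac{q_j^0\operatorname{ad}_e^jc}{(j+2)!},\qquad q_j^0=\kappa x^j+p^0(j)\rho^j,\qquad\kappa=\frac{x^2}{(\rho-x)^2},$$
with $p^0$ affine. The coefficient of $e^j$ in $q_j$ is $q_j^0$, so $|q^0_j|\le N$. The coefficient of $e^{J-1}e'$ in $q_J$ is $y\sum_{i=1}^Ji(J-i+1)\rho^{J-i}x^{i-1}$, where the term $i=1$ dominates. Hence
$$|y||\rho|^{J-1}\le N,\qquad\text{and so}\qquad|\eta_j-\eta_j^0|<N\quad(j<J).\tag{10}$$
Also $|\kappa x^{J-2}|\le N$, by (9).

*Step 3: $|x|\le1$.* Suppose that $|x|>1$. Then $|\kappa x^j|<N$ for $j<J-2$. The bounds on $q^0_{J-3}$ and $q^0_{J-2}$ give $|p^0||\rho|^{J-3}\le N$. With (10), this gives $|\eta_j|<N$ for $j\le J-4$, a contradiction.

*Step 4: conclusion.* Now $|\kappa x^j|\le N$ for $j=J-1,J$, so $|p^0||\rho|^{J-1}\le N$. With (10), we get
$$\Big|\eta_j-\kappa\,\frac{\operatorname{ad}_{xe}^jc}{(j+2)!}\Big|<N\qquad(j\le J-2).$$
Taking $j=0$, and then a $j$ at which $N$ is attained, shows that $N=|\kappa|\le|\rho|^{-2}$. By (10), $|r\wedge v|=|y\rho|<1$. In particular $|r-xe|<1$, and the remaining claims follow. ∎

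*Proof of Proposition 5.5.* Let the chains be $(v_k)_{k\le n}$ and $(v'_k)_{k\le n'}$. We work at level $m+22$. A nonempty free chain has $\mathcal T\ne0$, so if one chain is empty, both are. By induction, it suffices to prove that $v_n=v'_{n'}$.

*Good levels.* Put $\mathcal W_k=\mathcal T(g_k)+V$, a subspace defined over $\mathbb F_{k+1}$. By rigidity, no nonzero element of $\mathcal T(g_k)$ vanishes up to level $m$. So at most two levels $l>m$ occur as the lowest level of an element of $\mathcal W_k$. At every other level $l>m$, the component of an element of $\mathcal W_k$ is a linear function of its lower components, with coefficients in $\mathbb F_{k+1}$.

Call $L$ *good for $k$* if this holds at the four levels $L-3,\dots,L$. Some $L_1\in\{m+14,m+18,m+22\}$ is good for $n-1$. If $n\ge2$, some $L_2\in\{m+4,m+8,m+12\}$ is good for $n-2$.

*Pivots.* Call $z\in V$ a *pivot at $(k,L)$* if $\psi(\operatorname{ad}_z)c$ agrees up to level $L$ with an element of $\mathcal W_k$. Take a derivation $D$ that kills $v'_1,\dots,v'_{n'-1}$ but not the slope of $v'=v'_{n'}$. Then $g_n^{-1}Dg_n=R_{-v'}(Dv')$ and $v'\wedge Dv'\ne0$. By (2), $-v'$ is a pivot at $(n,L_1)$.

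*One step back.* Suppose that $z\ne-v_k$ is a pivot at $(k,L)$ and that $L$ is good for $k-1$. Take an absolute value on $\mathbb F_k(v_k)$ that is trivial on $\mathbb F_k$ and has $|v_k|>1$. We use (2), (7) and the identity
$$e^{\operatorname{ad}_v}w=w+(v\wedge w)\int_0^1e^{\theta\operatorname{ad}_v}c\,d\theta\qquad(w\in V).$$
They show that some $\eta$ of the form (8), with $v=v_k$, agrees up to level $L$ with an element of $\mathcal W_{k-1}$.

Extend the absolute value to $\mathbb F_k(v_k,z,\alpha,\beta)$. Since $L$ is good and the absolute value is trivial on $\mathbb F_k$, Lemma 5.6 applies with $J=L-2$. It gives
$$|v_k+z|\le1,\qquad|z\wedge v_k|<1.\tag{11}$$
Embed the countable residue field in $\mathbb C$ over $\mathbb F_k$. The linear equations over $\mathbb F_k$ satisfied by $\eta/\kappa$ pass to its residue. So the residue $\bar r$ of $v_k+z$ is a pivot at $(k-1,L-2)$. By (11), $\bar r$ is a multiple of the residual direction of $v_k$.

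*Two steps give a contradiction.* Assume that $v'\ne v_n$. By (F2), we can choose the absolute value so that the residual direction of $v_n$ is spanned by some $d\in\Bbbk^2\setminus\{0\}$. If the locus is a curve, take a place above the given point at infinity. If it is the plane, take the degree in the first coordinate and $d=a$.

One step back yields a pivot $\gamma d$ at $(n-1,L_1-2)$, with $\gamma\in\mathbb C$. For $n=1$ this is impossible, because $\mathcal W_0=V$.

Let $n\ge2$ and $v=v_{n-1}$. Since $L_2\le L_1-2$, the vector $\gamma d$ is a pivot at $(n-1,L_2)$. By (F1), $d\wedge v\ne0$, so $\gamma d\ne-v$. Choose a new absolute value, trivial on $\mathbb F_{n-1}$, with $|v|>1$ and $|d\wedge v|\ge1$. If $d\wedge v\notin\mathbb F_{n-1}$, take one with $|d\wedge v|>1$; otherwise any one with $|v|>1$ will do.

Step back again. The first inequality in (11) forces $|\gamma|>1$. Then $|\gamma d\wedge v|>1$, which contradicts the second. ∎

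### 5.3 Sampled polygons

A rational linear form $\ell$ on the non-time coordinates projects a polygon to the planar chain
$$v_k^\ell=\big(t_k-t_{k-1},\ \ell(P_k-P_{k-1})\big).$$
Call the polygon *typical* if $v^\ell$ is free for all rational $\ell$ outside finitely many proper subspaces.

The typical polygons form a Borel set. Indeed, the property is invariant under automorphisms of $\mathbb C$. The orbits of these automorphisms on $\mathbb C^q$ are Borel, and there are countably many, one for each prime ideal of $\mathbb Q[x_1,\dots,x_q]$.

**Lemma 5.7.** *Under Assumption R, the observation polygon is almost surely typical.*

*Proof.* Condition on $X$, $n$ and the masks. Let $\nu$ be the image of Lebesgue measure under $t\mapsto(t,X_t)\in\mathbb C^{1+d_X}$. Write $\nu=\sum_i\nu_i$, where $\nu_i$ is carried by an irreducible variety $Z_i$ and vanishes on its proper subvarieties. To obtain this, split off the atoms, then the irreducible curves that still have positive mass, then the surfaces, and so on. At each stage the varieties overlap only in null sets, so there are countably many.

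Let $\Bbbk$ be a countable algebraically closed field that contains the coordinates of $X_0$ and over which all $Z_i$ are defined. Put $o_k=(t_k,X_{t_k})$, and let $\mathbb F_k'\supseteq\mathbb F_k$ be the algebraic closure of $\Bbbk(o_1,\dots,o_{k-1})$.

By R1, the law of $(o_1,\dots,o_n)$ is absolutely continuous with respect to $\nu^{\otimes n}$. Only countably many varieties are defined over $\mathbb F_k'$. By Fubini's theorem, the locus of $o_k$ over $\mathbb F'_k$ is almost surely one of the $Z_i$. Now $v_k^\ell$ is a rational linear function of $o_k$ plus a vector over $\mathbb F_k'$. So its locus over $\mathbb F_k'$ is a translate of a variety defined over $\Bbbk$.

By R2, almost surely some coordinate of the $k$-th velocity lies outside the countable field $\mathbb F_k'$. The rational $\ell$ for which the slope of $v^\ell_k$ lies in $\mathbb F_k'$ therefore form a proper subspace. For all other $\ell$, (F1) holds. The locus then has positive dimension, so it has a point at infinity over $\Bbbk$. The locus over $\mathbb F_k$ contains it, which gives (F2). ∎

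*Proof of Theorem 5.1.* Take two typical polygons with at most $z_m/2$ segments and the same signature of level $m+22$. For all rational $\ell$ outside finitely many proper subspaces, both projections are free and have the same signature. They coincide by Corollary 5.4 and Proposition 5.5. These $\ell$ span the dual space, so the polygons coincide.

Thus $\pi_{m+22}$ is injective on a Borel set, and its inverse is Borel by the Lusin–Souslin theorem. Initial parts of typical polygons are typical, so Lemma 5.7 gives the first claim.

For the second claim, we can now write
$$\hat X_t=\bar F(\mathcal I_{\tau(t)})+\int_{\tau(t)}^t\bar f(s,\mathcal I_s)\,ds$$
with Borel functions $\bar F,\bar f$ and $\mathcal I=\mathcal I^{m+22}$. By the standing assumptions, these functions are square-integrable for the finite measures $\mathbb E\sum_{i=0}^n\mathbf 1\{\mathcal I_{t_i}\in\cdot\}$ and $\mathbb E\int_0^T\mathbf 1\{(s,\mathcal I_s)\in\cdot\}\,ds$, respectively.

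The bounded-output networks of [KNT] approximate bounded continuous functions boundedly and locally uniformly. They are therefore dense in both $L^2$ spaces. Let the jump network approximate $\bar F$, let the ODE network approximate $\bar f$, and use the identity as readout. Then
$$\mathbb E\sum_{i=1}^n\big(|Y_{t_i}-\hat X_{t_i}|^2+|Y_{t_i-}-\hat X_{t_i-}|^2\big)\to0,$$
and Minkowski's inequality gives $\Psi(Y)\to\Psi(\hat X)$. ∎

## 6 Counters and Poisson observation times

A counter cannot zigzag. For complete observations, this brings the base back to $2$ for every process.

When the times form a Poisson process of fixed rate, define the worst-case truncation error
$$\varepsilon_m=\sup_X\ \inf_Y\ \mathbb E\int_0^T|\hat X_t-Y_t|^2dt.$$
Here $X$ ranges over scalar càdlàg processes with $|X|\le1$, and $Y$ over predictors of level $m$ with counters.

**Theorem 6.1.** *For complete observations with counters, Theorem 5.1 holds with $\lambda_m-1$ in place of $z_m/2$. For Poisson times, there are constants $0<C_1<C_2$ such that, for large $m$,*
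$$\exp(-C_22^m)\le\varepsilon_m\le\exp(-C_12^m).$$

*Proof.* Time and counter form the chain $v_k=b+s_ka$. By R1, the gaps $s_k$ are almost surely algebraically independent, so this chain is free.

*Rigidity.* Let $\mathcal Y_k$ be the Zariski closure of the set of all products $y_{u_1}\cdots y_{u_k}y_0^{-k}$ at level $m$. These irreducible varieties increase with $k$, and $\mathcal Y_{k+1}$ is the closure of $\mathcal Y_1\,y_0\mathcal Y_ky_0^{-1}$. So if $\mathcal Y_k=\mathcal Y_{k+1}$, the sequence is constant from then on.

In that case $\mathcal Y_k$ is stable under right multiplication by $y_0^jy_uy_0^{-j-1}$ for all $u$ and all $j\ge k$. Its stabiliser is a closed subgroup contained in $\mathcal Y_k$, whose Lie algebra contains every $e^{j\operatorname{ad}_b}A_1$ with $j\ge k$. These elements span the same space as the $\operatorname{ad}_b^ia$, which generate a subalgebra of codimension one.

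Hence $\dim\mathcal Y_k=k$ for $k\le\lambda_m-1$. For such $k$, the gaps $s_1,\dots,s_k$ are algebraic over $\mathbb Q(g_k)$, so the chain is $m$-rigid.

*Recovery.* Proposition 5.5 recovers the times. For a coordinate $X^i$, the full signature determines the signature of the planar path $(t+\varepsilon X^i,\text{counter})$. Its derivative at $\varepsilon=0$ is
$$\sum_{l\le k}(X^i_{t_l}-X^i_{t_{l-1}})\,\frac{\partial g_k}{\partial s_l}.$$
The partial derivatives are linearly independent by rigidity, so the values are recovered too. The rest of the proof of Theorem 5.1 is unchanged.

*Upper bound.* Predict exactly while $n_t<\lambda_{m-22}$, and predict zero afterwards. This gives $\varepsilon_m\le T\,\mathbb P(n\ge\lambda_{m-22})$. Now use $\log\mathbb P(n\ge k)\sim-k\log k$ and $\lambda_m\log\lambda_m\asymp2^m$.

*Lower bound.* Repeat the construction of Theorem 4.1 with $K=\lambda_m+3$ and with $0$ in place of $i\bmod2$. Use right-continuous step paths without smoothing, rescaled to $[0,T]$ and to $|X|\le1$. The map $S$ now consists of $U_1$ and the signature of time and counter, so its rank is at most $\lambda_m+1<K-1$.

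With probability $\exp(-O(K\log K))$, the Poisson process has one point in each of the first $K-1$ cells and no other point. Given this event, the $U_i$ are independent and uniform. By (5), every predictor then has mean squared error bounded below by a constant throughout the last cell, which has length $T/(3K)$. Hence $\varepsilon_m\ge\exp(-O(K\log K))$. ∎

**Remark 6.2.** For arbitrary masks, the same argument with Theorem 5.1 gives the upper bound $\exp(-C_1\varphi^m)$.

## 7 Examples of processes satisfying the assumption

In both examples the times are assumed to satisfy R1. The recovery statement of Theorem 5.1 needs no regularity of the conditional expectation.

**Example 7.1 (No counters needed).** Suppose that, for each coordinate and almost every triple of times, the three points on its graph are almost surely not collinear. By Fubini's theorem, almost surely no line meets the graph over a set of times of positive measure. Then R2 holds for any masks. This covers correlated Brownian motions and fractional Brownian motion with Hurst index in $(0,1)$.

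**Example 7.2 (Discrete values).** A Poisson process or a price on a tick grid can repeat its value, so R2 can fail without counters. Observations inside a flat stretch are then invisible at every signature level. With counters, Theorem 5.1 applies to these processes, as it does to every other càdlàg process.

**Remark 7.3 (Regular grids).** Assumption R cannot be dropped from the recovery statement. By [DS], there are distinct binary words of length $K$ in which every word of length at most $k$ occurs equally often as a subsequence, with $k=\exp(\Omega(\sqrt{\log K}))$. Read the two words as paths with increments $a\pm b$. Write $e^{a\pm b}=1+u_\pm$ and expand the products. This shows that their signatures agree up to level $k$. Counters do not help, since here they coincide with time.

## 8 Conclusion

For boundedly many observations at random times, the signature level in the convergence theorem of [KNT] can be held fixed, and the smallest level that serves all processes is now known up to an additive constant. Its base is the golden ratio, because the Lie algebra of zigzags is the smallest possible obstruction.

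The result has three limits. The lower bound concerns non-recurrent models, since a recurrent state can store what the signature loses. The upper bound gives no estimate of stability or network size. The constant 22 and the factor $\frac12$ in Theorem 5.1 have not been optimised.
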